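# Optimal Semi-Supervised Learning on Sparse Similarity Graphs of High Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning is mostly analysed on dense similarity graphs and mostly run on sparse ones. We determine the smallest error that any method can reach from a sparse threshold graph built on a two-class high dimensional Gaussian mixture. For $n$ points in dimension $p\gg\log^3n$, class means $\pm\mu$ and average degree $1\ll k\ll n$, this error is given by a scalar fixed point equation governed by $\Gamma=2k\log(n/k)(1+\|\mu\|^2)^2/p$. It is not improved by edge weights, and a centered label propagation approaches it in linear time. An arbitrarily small fraction of labels suffices for learning if and only if $\Gamma>1$.

## 1. Introduction

Semi-supervised learning draws on a few labelled and many unlabelled samples. Its graph-based methods replace the data by a graph of similarities, along which the known labels are propagated. In high dimensions, the classical Laplacian approach gains almost nothing from unlabelled data (Mai and Couillet, 2018). Mai and Couillet (2020) corrected this by centering the similarities. On isotropic Gaussian mixtures, their method comes close to the optimal error computed by Lelarge and Miolane (2019).

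This theory concerns graphs that retain all pairwise similarities. Applications usually retain only the largest ones. Mai and Couillet (2020) themselves experiment on nearest neighbour graphs, which lie outside their analysis, and turn to stochastic block models to discuss sparsity. Two questions therefore remain. How much of the class information survives sparsification, and is the resulting graph as informative as a block model?

The difficulty is that the edges are dependent. They are deterministic functions of the data, and they may reveal a substantial part of its geometry. The performance of a given algorithm does not show whether a better one could exploit this dependence.

The present article answers both questions for graphs obtained by thresholding inner products. The model and earlier results are presented in Section 2, and a centered propagation algorithm is proposed in Section 3. Our main result, in Subsection 4.1, gives the exact optimal error over all methods and shows that this algorithm approaches it. Subsection 4.2 deduces a sharp threshold for learning from few labels. It also shows that, in the regime where dense centered regularization is nearly optimal, no method learns anything from a sparse graph. The comparison with block models, including the case of bounded degrees, is made in Section 5. The main proofs are given in the appendices.

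*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. $\Phi$ is the standard Gaussian distribution function, and $x_+=\max(x,0)$. The symbol $o_P(1)$ denotes convergence to zero in probability. Limits are taken as $n\to\infty$.

## 2. Background

### 2.1 Sparse Similarity Graphs

Consider independent samples $x_i\sim\mathcal N(y_i\mu,I_p)$, $1\le i\le n$, with classes $y_i$ uniform on $\{-1,1\}$. Each class is revealed independently with probability $\eta\in(0,1)$. We set $\ell_i=y_i$ if it is revealed and $\ell_i=0$ otherwise. For a threshold $t$, the unweighted and weighted graphs are
$$A_{ij}=1\{x_i^{\sf T}x_j/\sqrt p>t\},\qquad W_{ij}=A_{ij}\,x_i^{\sf T}x_j/\sqrt p\qquad(i\ne j).\tag{1}$$
Let $k=n\Phi(-t)$. The parameters $p,\mu,t$ may depend on $n$.

**Assumption 1.** We have $k\to\infty$, $k/n\to0$, $p/\log^3n\to\infty$, and
$$\frac{kt^2(1+\|\mu\|^2)^2}{p}\to\Gamma\in[0,\infty),\qquad\frac{\|\mu\|^2}{1+\|\mu\|^2}\to a^2\in(0,1].$$

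The average degree is then $(1+o(1))k$, and $t^2\sim2\log(n/k)$. The degree may grow arbitrarily slowly or almost linearly, and $\|\mu\|$ may be bounded or divergent.

We denote by $\mathcal R_n(A)$ the smallest probability of misclassifying a given unlabelled point. The minimum is over all functions of $A$, of the revealed labels and of the model parameters. We define $\mathcal R_n(W)$ likewise, so that $\mathcal R_n(W)\le\mathcal R_n(A)$.

### 2.2 Known High Dimensional Behaviour

The graph $A$ is the Gaussian mixture block model of Li and Schramm (2023). They gave sufficient conditions, involving logarithmic factors, for spectral clustering to succeed. Spectral bounds and recovery guarantees for sparse threshold graphs were also obtained by Fernandez and Zhu (2026). For a fixed threshold, which corresponds to $k\asymp n$, Liao et al. (2020) computed the exact performance of spectral clustering.

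Lower bounds have mainly concerned the case $\mu=0$. There, the inner products cannot be estimated consistently when $p\gtrsim k\log(n/k)$ (Mao and Zhang, 2024). The graph becomes indistinguishable from one with independent edges only in much higher dimension, around $(k\log(n/k))^3$ (see Liu et al., 2022; Du et al., 2026). Assumption 1 includes $p\asymp k\log(n/k)$, so we cannot replace the graph by a block model through closeness in total variation.

To our knowledge, neither the optimal classification error nor a sharp threshold was known for sparse graphs of this model.

## 3. Proposed Propagation with Centered Scores

### 3.1 Problem Identification

This subsection is informal. The class of $x_i$ affects only its normalized projection
$$v_i=\frac{\mu^{\sf T}x_i}{\|\mu\|\sqrt{1+\|\mu\|^2}},$$
and the Gaussian tail gives
$$\mathbb P(A_{ij}=1\mid v_i,v_j)\approx\frac kn\Big(1+\sqrt{\Gamma/k}\;v_iv_j\Big).\tag{2}$$
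This suggests propagating estimates of $v_i$ rather than of $y_i$. Even a labelled point has something to learn from its neighbours.

The signal in (2) is weak, however. The norms $\|x_i\|$ perturb the connection probabilities by a relative amount $t^2/\sqrt p$, which can be much larger than $k^{-1/2}$. Following Mai and Couillet (2020), we remove this effect by centering the scores before and after each propagation.

### 3.2 Proposition of the Method

Let $b^2=1-a^2$ and $V=aY+bG$, where $Y$ is a uniform sign revealed through $\ell$ as above. Consider the scalar observation
$$H_s=sV+\sqrt s\,G',$$
where $G,G'$ are independent standard Gaussian variables. The posterior mean of $V$ given $H_s=H$ and $\ell$ is
$$D_s(H,\ell)=\frac{a\hat y+b^2H}{1+b^2s},\qquad\hat y=\begin{cases}\ell&\text{if }\ell\ne0,\\ \tanh\big(aH/(1+b^2s)\big)&\text{if }\ell=0.\end{cases}$$
Write $D_s^B$ for this function clipped to $[-B,B]$.

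The algorithm has a depth $L$, a number of folds $K>2L$ and a clipping level $B\ge1$. For $\Gamma>0$, starting from $s_0=0$, define
$$\varphi_l=D^B_{s_l}(H_{s_l},\ell),\qquad\rho_l=1-\frac{2(L-l)}K,\qquad s_{l+1}=\Gamma\rho_l\frac{(\mathbb EV\varphi_l)^2}{\mathbb E\varphi_l^2}.\tag{3}$$

**Algorithm 1: Centered propagation on a sparse graph.**

1. Split the vertices into $K$ folds of equal size, up to rounding.
2. For every set $S$ of folds and every vertex $i$ outside $S$, set $\varphi_{0,S}(i)=a\ell_i$.
3. For $l=0,\dots,L-1$ and every set $S$ of $K\rho_l+1$ folds, let $S'$ be $S$ without its first fold, and do the following.
   - *Center the input.* For each fold $F\in S'$ and each $j\in F$, let $u_j$ be $\varphi_{l,S'\setminus F}(j)$ minus its average over $F$.
   - *Propagate.* For $i$ outside $S'$, compute $h_i=k^{-1/2}\sum_{j\text{ in }S'}A_{ij}u_j$.
   - *Center the output.* Let $\bar h$ be a median of the $h_i$ over the first fold of $S$. For $i$ outside $S$, set
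   $$H_{l+1,S}(i)=\sqrt\Gamma\,\frac{\mathbb EV\varphi_l}{\mathbb E\varphi_l^2}\,(h_i-\bar h),\qquad\varphi_{l+1,S}(i)=D^B_{s_{l+1}}\big(H_{l+1,S}(i),\ell_i\big).$$
4. Classify $i$ by the sign of $H_{L,S}(i)$, where $S$ consists of all folds except that of $i$.

For fixed $L$ and $K$, the cost is linear in the number of edges. The scalar recursion is the one familiar from message passing in rank-one matrix estimation (see Deshpande et al., 2017). The folds take the place of the Onsager correction.

## 4. Performance Analysis

### 4.1 Statistical Characterization

We first introduce three functions of $s\ge0$:
$$q(s)=\frac{a^2s}{1+b^2s},\qquad\mathcal E(s)=\Phi\big(-\sqrt{q(s)}\big),$$
$$Q(s)=1-\frac{b^2}{1+b^2s}-\frac{(1-\eta)a^2}{(1+b^2s)^2}\Big[1-\mathbb E\tanh\big(q(s)+\sqrt{q(s)}\,G\big)\Big].$$
Here $\mathcal E(s)$ is the optimal error in guessing $Y$ from $H_s$. Conditioning on $Y$ shows that $1-Q(s)$ is the optimal mean squared error in estimating $V$ from $(H_s,\ell)$. The following properties will be used.

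- $\mathcal E$ is decreasing and convex, since $q$ is increasing and concave.
- $Q$ is increasing and concave. Indeed, $q\mapsto\mathbb E\tanh(q+\sqrt qG)$ is increasing and concave (Deshpande et al., 2017), and a product of nonnegative decreasing convex functions is convex.
- Since $Q(0)=\eta a^2>0$ and $Q\le1$, the equation
$$s=\Gamma Q(s)\tag{4}$$
has a unique solution $s_*$. Moreover, $s\le\Gamma Q(s)$ implies $s\le s_*$, and the iterates of $\Gamma Q$ from zero increase to $s_*$.

**Theorem 1.** *Under Assumption 1,*
$$\lim\mathcal R_n(A)=\lim\mathcal R_n(W)=\mathcal E(s_*).$$
*If $\Gamma>0$, then for every $e>0$ there are constants $L,K,B$ for which the limiting error of Algorithm 1 is at most $\mathcal E(s_*)+e$.*

The dependence between edges thus neither helps nor hinders classification, although it is often easy to detect. The exact values of the retained similarities do not help either.

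### 4.2 Learning from Labelled and Unlabelled Data

We first ask when the unlabelled data can do almost all of the work.

**Corollary 2.** *As $\eta\downarrow0$, the error $\mathcal E(s_*)$ tends to $1/2$ if $\Gamma\le1$, and to a value strictly below $1/2$ if $\Gamma>1$. When $\Gamma\le1$, every clustering $\hat y\in\{-1,1\}^n$ computed from $W$ alone satisfies $\hat y^{\sf T}y/n=o_P(1)$.*

*Proof.* At $\eta=0$, the function $Q$ is concave, bounded and analytic on $(0,\infty)$, with $Q(0)=0$ and $Q'(0)=1$. Hence (4) has a positive solution exactly when $\Gamma>1$. By monotonicity in $\eta$, the value $s_*$ decreases to the largest solution at $\eta=0$.

Suppose that a clustering had non-vanishing correlation with $y$ along a subsequence. For any $\eta>0$, the revealed labels could be used to choose its sign. Its error would then stay below $1/2$ by a margin independent of $\eta$, a contradiction when $\Gamma\le1$. ∎

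The next result identifies how many neighbours are needed at a fixed class separation.

**Corollary 3.** *Fix $\|\mu\|>0$, and let $k\to\infty$, $k/n\to0$ and $p/\log^3n\to\infty$. Then $\mathcal R_n(A)$ and $\mathcal R_n(W)$ tend to*

- *$1/2$, if $k\log(n/k)/p\to0$;*
- *$\Phi(-\|\mu\|)$, the error of an oracle knowing $\mu$ and $x_i$, if $k\log(n/k)/p\to\infty$.*

*Proof.* The first case is $\Gamma=0$. In the second, keep the threshold and restrict the graph to $n'$ vertices, with $n'$ chosen so that $\Gamma$ is any prescribed positive constant. The degree is then of order $p/t^2\to\infty$, so Theorem 1 applies. Finally, $q(s_*)\to\|\mu\|^2$ as $\Gamma\to\infty$. ∎

When $n\asymp p$, every degree $k=o(n)$ falls in the first case. This is the regime of Mai and Couillet (2020), in which the dense graph allows nearly optimal learning. *Keeping only a vanishing fraction of the largest similarities then destroys all the class information.*

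## 5. Further Discussion

### 5.1 Nearest Neighbour Graphs

The lower bound of Theorem 1 applies to every graph computed from $W$. If $k/\log n\to\infty$, it also applies to the graph joining each point to the $k$ points having the largest inner products with it.

To see this, lower the threshold so that $k$ becomes $(1+e)k$. By the symmetry of $v_j$ and Lemma 5(a) below, all degrees have conditional mean at least $(1+e-o(1))k$. Chernoff's bound shows that they all exceed $k$ with probability tending to one. The nearest neighbours can then be read from the weighted graph, and we let $e\to0$.

### 5.2 Relation to Stochastic Block Models

By (2), the block model with the same intra-class and inter-class densities has Kesten–Stigum ratio $a^4\Gamma$. When $\|\mu\|\to\infty$, we have $a=1$, and (4) becomes the block model equation of Deshpande et al. (2017).

For bounded $\|\mu\|$, the block model is misleading in two ways. It predicts the threshold $a^4\Gamma=1$, whereas the true one is $\Gamma=1$. It also predicts a vanishing error at large $\Gamma$, whereas the true limit is $\Phi(-\|\mu\|)$.

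For bounded degrees, a nontrivial signal requires $\|\mu\|\to\infty$, and the block model is again exact.

**Proposition 4.** *Suppose that $k\to k_0\in(0,\infty)$, $t\|\mu\|^2/\sqrt p\to\beta\in(0,\infty)$ and $p/\log^3n\to\infty$. Then $\mathcal R_n(A)$ and $\mathcal R_n(W)$ have the same limit as the optimal error of the block model with connection probabilities $k_0e^{\pm\beta}/n$ and label fraction $\eta$.*

## 6. Concluding Remarks

Sparsifying a high dimensional similarity graph has a statistical cost, and Theorem 1 gives it exactly. The relevant quantity is $k\log(n/k)/p$, which differs from the number of samples per dimension that governs dense graphs.

The analysis is limited to balanced isotropic classes and inner product similarities. Euclidean neighbour graphs, in which points of small norm become hubs, are not covered. Algorithm 1 uses the model parameters and a positive fraction of labels. We have not shown that clustering without any label succeeds for every $\Gamma>1$.

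## Appendix A. One Vertex Against the Rest of the Graph

### A.1 Main Idea

We add one vertex to the graph and study its row of similarities. Changing its signal coordinate can be compensated exactly, on all its edges, by a small displacement of its noise coordinates. Gaussian integration by parts then gives the likelihood of the row (Lemma 6). A similar computation gives a central limit theorem for scores summed over the row, even when they depend arbitrarily on the other points (Lemma 7).

The row also carries information on the geometry of the other points, which might indirectly reveal their classes. Appendix B neutralizes this effect by supplying many extra vertices that carry no signal.

Integration by parts was used for likelihood expansions by Gobet (2001), and for normal approximation in the Stein–Malliavin method (Nourdin and Peccati, 2012). Bangachev and Bresler (2024) displace latent vectors to modify edges of geometric graphs.

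### A.2 Setting and Elementary Estimates

After a rotation, write $x_i=(\sqrt{1+\|\mu\|^2}\,v_i,z_i)$. Here $z_i\sim\mathcal N(0,I_d)$, with $d=p-1$, is independent of $(v_i,y_i,\ell_i)$. The $v_i$ are symmetric and uniformly sub-Gaussian with unit variance, and $(v_i,y_i,\ell_i)$ converges in law to $(V,Y,\ell)$.

We replace $\sqrt p$ by $\sqrt d$ in (1), which changes $t$ and $k$ only by factors $1+o(1)$. With $\varepsilon=(1+\|\mu\|^2)/\sqrt d$, the similarities are $z_i^{\sf T}z_j/\sqrt d+\varepsilon v_iv_j$. Assumption 1 and $t^2\le2\log n$ give
$$\sqrt k\,t\varepsilon\to\sqrt\Gamma,\qquad kt^2/d=O(1),\qquad k/d\to0,\qquad t^4\log n/d\to0.\tag{5}$$

Take $N\in\{n-1,n\}$ *ordinary* vertices as above. Add $M\le K_0n$ *blank* vertices, which have $v_j=0$ and independent $z_j\sim\mathcal N(0,I_d)$. Let $X$ collect their variables and any auxiliary randomness. Let $Z$ have rows $\bar z_j^{\sf T}=z_j^{\sf T}/\sqrt d$, and put $E=ZZ^{\sf T}-I$.

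A *probe* is a further vertex with signal coordinate $\theta$ and noise $z\sim\mathcal N(0,I_d)$ independent of $X$. We write $\mathbb P_\theta$ for the joint law, and set
$$U_j=t(\bar z_j^{\sf T}z+\varepsilon\theta v_j-t),\qquad J=\{j:U_j>-R\}.$$
The probe is adjacent to $j$ when $U_j>0$. The constants $R,K_0$ are fixed, and all estimates are uniform in $M$ and in bounded $\theta$.

We use the following conventions.

- $O_L$ and $o_L$ denote bounds holding in every $L^r$, $r<\infty$.
- An event is *overwhelming* if its complement has probability $O(n^{-C})$ for all $C$. The variables below have moments polynomial in $n$, so such complements are negligible.
- $\nu(g)=\int g(x)e^{-x}dx$.
- Functions $g_n$ are *admissible with limit $g$* if they vanish on $(-\infty,-R]$, are bounded by a fixed polynomial, and converge pointwise to $g$.

**Lemma 5.** *Let $g_n$ be admissible with limit $g$.*

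*(a) For some $\omega_n\to0$, the bounds $|\|z\|^2/d-1|\le\omega_n/t^2$ and $\max_{j,l}|E_{jl}|\le\omega_n/t^2$ hold with overwhelming probability. We call such $z$ and $X$ typical.*

*(b) For every $r$, $\sum_{j\in J}(1+|v_j|+|U_j|)^r=O_L(k)$. The sum $k^{-1/2}\sum_jv_jg_n(U_j)$ is $O_L(1)$. Given a typical $z$, it has mean $\theta\sqrt\Gamma\,\nu(g)+o(1)$ and variance $\nu(g^2)+o(1)$.*

*(c) The restriction of $E$ to $J$ is $E_J=\alpha\alpha^{\sf T}+E^\perp$, where*
$$\alpha_j=\frac t{\|z\|}\Big(1+\frac{U_j}{t^2}-\frac{\varepsilon\theta v_j}t\Big).$$
*We have $\|E^\perp\|=o_L(1)$, and $\|E^\perp\|\le1/2$ with overwhelming probability. Also $\sum_{j\in J}(1+|v_j|)|E_{jj}|=o_L(\sqrt k)$.*

*(d) If $\theta=0$ and the $w_j$ are uniformly bounded functions of $X$, then $k^{-1}\sum_jw_jg_n(U_j)-\nu(g)\,n^{-1}\sum_jw_j\to0$ in $L^2$.*

*Proof.* Part (a) follows from Bernstein's inequality and (5).

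For (b), fix a typical $z$ and put $\rho=\|z\|^2/d$. Given $v_j$, the density of $U_j$ is $(k/n)\,p_n(x-t\varepsilon\theta v_j)$, where
$$p_n(x)=\frac{\exp\big(-(t+x/t)^2/(2\rho)\big)}{t\sqrt{2\pi\rho}\;\Phi(-t)}.$$
Mills' ratio gives $p_n\to e^{-x}$ and $p_n'\to-e^{-x}$ locally uniformly. Since $(t+x/t)^2\ge t^2+2x$, we also have $p_n+|p_n'|\le C(1+|x|)e^{-x/\rho}$. As $\mathbb Ev_j=0$, the mean in (b) equals
$$\frac Nn\sqrt k\;\mathbb E\Big[v_1\int g_n(x)\big(p_n(x-t\varepsilon\theta v_1)-p_n(x)\big)dx\Big].$$
Its limit, and that of the variance, follow by dominated convergence. The summands are independent given $z$, so Rosenthal's inequality gives the $L^r$ bounds.

For (c), write $\bar z_j=\alpha_jz/\|z\|+\bar z_j^\perp$. Given $z$, the $\bar z_j^\perp$ are independent isotropic Gaussian vectors of $z^\perp$, with variance $1/d$ per coordinate. They are independent of all the $(U_j,v_j)$, hence of $J$. By (b) and Chernoff's bound, $|J|=O_L(k)$, and $|J|\le d/1000$ with overwhelming probability. The standard bounds on the extreme singular values of a Gaussian matrix give the claims on $E^\perp$. The last sum is $O_L(kt^2/d+k/\sqrt d)=o_L(\sqrt k)$, up to a negligible term.

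For (d), fix a typical $X$. For $j\ne l$, the pair $(\bar z_j^{\sf T}z,\bar z_l^{\sf T}z)$ is Gaussian with covariance $I_2+o(t^{-2})$. The density of $(U_j,U_l)$, multiplied by $(n/k)^2$, therefore tends to $e^{-x-x'}$ uniformly in $j,l$. On $(-R,\infty)^2$ it is dominated by $Ce^{-(x+x')/2}$. The analogous statement holds for one index. Expanding the square proves (d), the diagonal terms contributing $O(1/k)$. ∎

For every $\kappa>0$, there are $R$ and a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-R]$ and to $1$ on $[0,\infty)$, such that $f=\chi-\chi'$ satisfies
$$\nu\big((f-1_{x>0})^2\big)\le\kappa^2.\tag{6}$$
It suffices to smooth the function equal to $e^x(1+x/R)$ on $[-R,0]$, for which the integral is at most $R^{-2}$. Integration by parts gives
$$\nu(f)=\nu(f')=0,\qquad\nu(\chi f')=\nu(f^2)=:\sigma^2\in[1,1+\kappa^2].\tag{7}$$
We set $f_n(x)=f(x)+x\chi(x)/t^2$ and define, for a vector $u$,
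$$h(u)=\frac1{\sqrt k}\sum_ju_j1\{U_j>0\},\qquad T(u)=\frac1{\sqrt k}\sum_ju_jf_n(U_j).$$

For a Lipschitz vector field $\xi(z)$, let $\delta(\xi)=z^{\sf T}\xi-\operatorname{div}\xi$. We use the standard Gaussian relations
$$\mathbb E[F\,\delta(\xi)]=\mathbb E[\xi^{\sf T}\nabla F],\qquad\mathbb E\,\delta(\xi)^2\le\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_F^2.\tag{8}$$

### A.3 Likelihood of a Row

Fix $R_0\ge0$. The *row* of the probe consists of $(U_j)_+$ for ordinary $j$ and $(U_j+R_0)_+$ for blank $j$. Write $h=h(v)$ and
$$\mathcal L_\theta=\exp\big(\theta\sqrt\Gamma\,h-\theta^2\Gamma/2\big).$$

**Lemma 6.** *For every $C>0$,*
$$\mathbb E_\theta\big[FG\,1_{|h|\le C}\big]-\mathbb E_0\big[FG\,\mathcal L_\theta\,1_{|h|\le C}\big]\to0.$$
*The convergence is uniform over $|\theta|\le C$ and over measurable $F=F(X,\mathrm{row})$ and $G=G(X,z)$ bounded by $1$, with $G$ being $1$-Lipschitz in $z$.*

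Under $\mathbb P_0$, the $v_j$ are independent of the $U_j$, so $h$ converges in law to $\mathcal N(0,1)$. Taking $F=G=1$ shows that $h$ is also tight under $\mathbb P_\theta$. The truncation can therefore be removed when passing to weak limits.

*Proof.* **Step 1: the displacement.** Take $\chi$ as in (6). Let $\chi_j=\chi$ for ordinary $j$ and $\chi_j=\chi(\cdot+R_0)$ for blank $j$. Use Lemma 5 with $R+R_0$ in place of $R$. Define
$$D=\operatorname{diag}(\chi_j(U_j)),\qquad\Lambda=I+D^{1/2}ED^{1/2},\qquad\psi=\psi_0(\lambda_{\min}(\Lambda)),$$
where $\psi_0:\mathbb R\to[0,1]$ is Lipschitz, zero below $1/4$ and one above $1/2$.

Since $\alpha\alpha^{\sf T}$ is positive semidefinite, Lemma 5(c) shows that $\psi=1$ with overwhelming probability. As $\sqrt\chi$ is Lipschitz, so is $\psi$ in $(z,\theta)$, and its derivatives have polynomial moments.

Where $\psi>0$, set
$$\Xi=D^{1/2}\Lambda^{-1}D^{1/2},\qquad c=\Xi v,\qquad\xi=Z^{\sf T}c.$$
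Then $\|\Xi\|\le4$ and $c=D(v-Ec)$. Consequently
$$\bar z_j^{\sf T}\xi=c_j+(Ec)_j=v_j\qquad\text{whenever }\chi_j(U_j)=1.$$

Suppose first that $F$ is a function of the row which is smooth in $U$, with bounded derivatives. Its $j$-th partial derivative vanishes unless $\chi_j(U_j)=1$. Hence $\partial_\theta F=\varepsilon\,\xi^{\sf T}\nabla_zF$, and (8) yields
$$\frac{d}{d\theta}\mathbb E_\theta[\psi FG]=\mathbb E_\theta\big[FG\,(\partial_\theta\psi+\varepsilon\delta(\psi\xi))\big]-\varepsilon\,\mathbb E_\theta\big[F\psi\,\xi^{\sf T}\nabla G\big].\tag{9}$$
Integrated in $\theta$, this is an equality between two finite signed measures tested against $F$. By the monotone class theorem, it extends to all bounded measurable $F$.

**Step 2: removing the inverse.** Let $\xi_0=Z^{\sf T}Dv$. We work on the event $\psi=1$ and restrict all indices to $J$.

By Lemma 5(b,c) and (5), the quantities $\|\alpha\|$, $\|\operatorname{diag}(v)\alpha\|$ and $\alpha^{\sf T}Dv$ are $O_L(1)$. It follows that $\|E_J\|$ and $\|Z_J\|$ are $O_L(1)$, and that
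$$\|E_JDv\|+\|E_J\operatorname{diag}(v)\|_F=o_L(\sqrt k).$$
The identity $c-Dv=-\Xi E_JDv$ then shows that $\xi-\xi_0$ and $r=E_Jc$ have norm $o_L(\sqrt k)$.

Differentiate $(I+DE_J)c=Dv$ and use $(I+DE_J)^{-1}=I-\Xi E_J$. With $D'=\operatorname{diag}(\chi_j'(U_j))$, we obtain
$$\nabla\xi-\nabla\xi_0=-t\,Z_J^{\sf T}\big[\operatorname{diag}(r)+\Xi E_J\operatorname{diag}(v-r)\big]D'Z_J.$$
This matrix has Frobenius norm $o_L(t\sqrt k)$. By (5) and (8), $\varepsilon\,\delta(\psi\xi-\xi_0)\to0$ in $L^2$. Also $\varepsilon\|\psi\xi\|=O_L(1/t)$, so the last term of (9) vanishes.

**Step 3: the score.** Direct differentiation, followed by Lemma 5(b,c), gives
$$\varepsilon\,\delta(\xi_0)=\varepsilon t\sum_jv_j\Big[\Big(1+\frac{U_j}{t^2}-\frac{\varepsilon\theta v_j}t\Big)\chi(U_j)-(1+E_{jj})\chi'(U_j)\Big]=\sqrt\Gamma\,T(v)+o_L(1).$$
Apply Lemma 5(b) to $g_n=f_n-1_{x>0}$. By (6) and (7), $T(v)-h$ has conditional mean $-\theta\sqrt\Gamma+o(1)$ and conditional variance at most $\kappa^2+o(1)$. Therefore
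$$\mathbb E_\theta\big|\partial_\theta\psi+\varepsilon\delta(\psi\xi)-\partial_\theta\log\mathcal L_\theta\big|\le\kappa\sqrt\Gamma+o(1).$$

Now fix $\theta_1$, and apply (9) with the product rule to the bounded function $F1_{|h|\le C}\,\mathcal L_{\theta_1}/\mathcal L_\theta$. The derivative in $\theta$ is at most $C'\kappa+o(1)$ in absolute value, with $C'$ depending only on $C$ and $\Gamma$. Integrating from $0$ to $\theta_1$ proves the lemma, since $\kappa$ is arbitrary. ∎

### A.4 Gaussian Limit of Propagated Scores

**Lemma 7.** *Let $u=u(X)$ have uniformly bounded entries, and let $G$ be as in Lemma 6. Locally uniformly in $\gamma\in\mathbb R$,*
$$\mathbb E_0\big[e^{i\gamma T(u)}G\mid X\big]-e^{-\gamma^2\sigma^2\|u\|^2/(2n)}\,\mathbb E[G\mid X]\to0\quad\text{in }L^1.$$

*Proof.* Let $\xi_u=(t\sqrt k)^{-1}\sum_ju_j\chi(U_j)\bar z_j$. Lemma 5(b,c) gives $\delta(\xi_u)=T(u)+o_L(1)$ and $\|\xi_u\|=O_L(1/t)$. Moreover,
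$$\xi_u^{\sf T}\nabla T(u)=\frac1k\sum_{j,l\in J}u_j\chi(U_j)\,\big(I+\alpha\alpha^{\sf T}+E^\perp\big)_{jl}\,u_lf_n'(U_l).$$
By Lemma 5(d) and (7), the term $I$ contributes $\sigma^2\|u\|^2/n+o(1)$ in $L^1$. The term $E^\perp$ contributes $o_L(1)$. The term $\alpha\alpha^{\sf T}$ equals
$$\frac{kt^2}{\|z\|^2}\Big[\frac1k\sum_ju_j\Big(1+\frac{U_j}{t^2}\Big)\chi(U_j)\Big]\Big[\frac1k\sum_lu_l\Big(1+\frac{U_l}{t^2}\Big)f_n'(U_l)\Big].$$
It vanishes by Lemma 5(d), because $\nu(f')=0$.

By (8), the function $\Psi(\gamma)=\mathbb E_0[e^{i\gamma T(u)}G\mid X]$ thus satisfies
$$\Psi'(\gamma)=-\gamma\sigma^2\frac{\|u\|^2}n\Psi(\gamma)+o(1)$$
in $L^1$, locally uniformly. Solving this equation concludes the proof. ∎

## Appendix B. Proof of Theorem 1: Lower Bound

We take $N=n-1$ and regard the point to be classified as a probe, with $\theta=v_0$.

**Step 1: additional information.** Fix $\kappa>0$, take $\chi$ and $R$ as in (6), and put $R_0=R$. Let $\hat v_j$ be a bounded odd function of $v_j$ taking at most $C_\kappa$ values, with $\mathbb E(v_j-\hat v_j)^2\le\kappa^2$. Let $\mathcal D_{M,P}$ consist of

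- the weighted graph and the revealed labels of the $N$ ordinary vertices;
- all similarities above $t-R/t$ that involve at least one of $M$ blank vertices;
- the values $\hat v_1,\dots,\hat v_P$.

Together with the row of the probe, these data determine $W$. A lower bound for this larger observation therefore suffices.

Call $\mathcal W=((U_j+R)_+)_j$ the *wide row*; it determines the row. Under $\mathbb P_0$, the probe is one more blank vertex, so $(\mathcal D_{M,P},\mathcal W)$ is $\mathcal D_{M+1,P}$. The chain rule for mutual information gives
$$\sum_{M<K_0n}I(\hat v;\mathcal W\mid\mathcal D_{M,P})\le n\log C_\kappa,\qquad\sum_{P<\sqrt n}I(\hat v_{P+1};\hat v_N\mid\mathcal D_{M,P})\le\log C_\kappa.$$
The second inequality is the usual pinning argument (Montanari, 2008; Coja-Oghlan et al., 2018).

Choose $K_0\ge3\kappa^{-2}\log C_\kappa$. By Markov's inequality, there are $M$ and $P$ such that $\mathcal D=\mathcal D_{M,P}$ satisfies
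$$I(\hat v;\mathcal W\mid\mathcal D)\le\kappa^2,\qquad I(\hat v_i;\hat v_j\mid\mathcal D)=O(n^{-1/2})\quad(P<i<j\le N).\tag{10}$$
For the second bound we used the exchangeability of the unpinned vertices.

**Step 2: the conditional law of $h$.** In this step we work under $\mathbb P_0$. Put
$$m=\mathbb E[\hat v\mid\mathcal D],\qquad\hat Q=\|m\|^2/n,\qquad H=T(m),\qquad\Delta=\mathbb E\hat v_1^2-\hat Q.$$
Let $v',v''$ be two samples from the law of $\hat v$ given $\mathcal D$, conditionally independent of each other and of everything else.

By (10) and Pinsker's inequality, $n^{-2}\sum_{i,j}\mathbb E|\operatorname{Cov}(\hat v_i,\hat v_j\mid\mathcal D)|\to0$. Hence $(v'-m)^{\sf T}m/n$ and $(v'-m)^{\sf T}(v''-m)/n$ vanish in $L^2$. Since $v'$ has the law of $\hat v$, the law of large numbers gives
$$\|v'-m\|^2/n=\Delta+o_P(1),\qquad\|v'-v''\|^2/n=2\Delta+o_P(1).$$
Both vectors are bounded and independent of $z$. Expanding the square and applying Lemma 7 to each of them, we get
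$$\mathbb E\Big|\mathbb E\big[e^{i\gamma T(v'-m)}\mid\mathcal D,\mathcal W\big]-e^{-\gamma^2\sigma^2\Delta/2}\Big|^2\to0.$$

Now $T(u)$ is a function of $u$ and $\mathcal W$. By (10) and Pinsker's inequality, replacing $v'$ by $\hat v$ changes the conditional expectation by $O(\kappa)$ in $L^1$. Also $\mathbb E(h-T(\hat v))^2=O(\kappa^2)+o(1)$, by (6) and the independence of $v$ and $U$. Thus, locally uniformly in $\gamma$,
$$\mathbb E\Big|\mathbb E\big[e^{i\gamma(h-H)}\mid\mathcal D,\mathcal W\big]-e^{-\gamma^2(1-\hat Q)/2}\Big|=O(\kappa)+o(1).\tag{11}$$
Lemma 7 applied to $m$ similarly gives
$$\mathbb E\Big|\mathbb E\big[e^{i\gamma H}\mid\mathcal D\big]-e^{-\gamma^2\hat Q/2}\Big|=O(\kappa)+o(1).\tag{12}$$
Finally, exchangeability and $P=o(n)$ imply
$$\mathbb E\operatorname{Var}(v_N\mid\mathcal D)=1-\mathbb E\hat Q+O(\kappa)+o(1).\tag{13}$$

The constants in $O(\kappa)$ do not depend on $R$, $K_0$ or $C_\kappa$. By a diagonal argument, we may let $\kappa\to0$ so slowly that the errors in (11)–(13) vanish and Lemma 6 still holds for every $C$.

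**Step 3: the limit experiment.** Let $\zeta_n$ be any function of $(\mathcal D,\mathrm{row})$ with values in a compact metric space. Along a subsequence, $(\hat Q,H,h,\zeta_n)$ converges in law under $\mathbb P_0$. We denote the limit by $(\hat Q,H,h,\zeta)$, and note that $\hat Q\in[0,1]$.

By (12), $H$ is $\mathcal N(0,\hat Q)$ given $\hat Q$. By (11), $h-H$ is $\mathcal N(0,1-\hat Q)$ given $(\hat Q,H,\zeta)$. As in Le Cam's third lemma, Lemma 6 gives, for continuous $F$ and locally uniformly in $\theta$,
$$\mathbb E_\theta F(\zeta_n)\to\mathbb E\big[F(\zeta)e^{\theta\sqrt\Gamma h-\theta^2\Gamma/2}\big]=\mathbb E\big[F(\zeta)e^{\theta\sqrt\Gamma H-\theta^2\Gamma\hat Q/2}\big].$$

The limit law of $\zeta_n$ under $\mathbb P_\theta$ can thus be generated as follows. Draw $\hat Q$, then $H\sim\mathcal N(\theta\sqrt\Gamma\hat Q,\hat Q)$, and then $\zeta$ from a kernel that does not depend on $\theta$. With $\theta=V$, this makes $\zeta$ a randomized function of the scalar observation $H_s$ at the independent level $s=\Gamma\hat Q$.

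**Step 4: the fixed point.** Start from a subsequence realizing $\liminf\mathcal R_n(W)$. Let $\zeta_n\in[-\infty,\infty]^3\times\{-1,1\}$ list the posterior means of $v_0$ for the three values of $\ell_0$, and the optimal guess of $y_0$ when $\ell_0=0$. Write $\bar Q$ for the mean of the limit $\hat Q$. Step 3, Fatou's lemma and Jensen's inequality give, along a further subsequence,
$$\liminf\mathbb E\operatorname{Var}(v_0\mid\mathcal D,\mathrm{row},\ell_0)\ge1-\mathbb EQ(\Gamma\hat Q)\ge1-Q(\Gamma\bar Q),$$
$$\liminf\mathcal R_n(W)\ge\mathbb E\,\mathcal E(\Gamma\hat Q)\ge\mathcal E(\Gamma\bar Q).$$

Vertices $0$ and $N$ play symmetric roles in $(\mathcal D,\mathrm{row},\ell_0)$. Therefore
$$\mathbb E\operatorname{Var}(v_0\mid\mathcal D,\mathrm{row},\ell_0)=\mathbb E\operatorname{Var}(v_N\mid\mathcal D,\mathrm{row},\ell_0)\le\mathbb E\operatorname{Var}(v_N\mid\mathcal D)\to1-\bar Q.$$
It follows that $\bar Q\le Q(\Gamma\bar Q)$, and hence $\Gamma\bar Q\le s_*$. We conclude that $\liminf\mathcal R_n(W)\ge\mathcal E(s_*)$. ∎

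## Appendix C. Proof of Theorem 1: Analysis of the Algorithm

For $\Gamma=0$, random guessing attains the lower bound. Let $\Gamma>0$, and take $N=n$ and $M=0$.

Lemma 7 concerns $T(u)$, whereas the algorithm computes $h(u)$. The next lemma controls their difference when the scores are uncorrelated with the noise coordinates.

**Lemma 8.** *Let $F$ be a fold, and let $\mathcal G$ be generated by vertices outside $F$. Let $\varphi(j)$ be a $\mathcal G$-measurable function of the variables of vertex $j$, the same for all $j\in F$ and bounded by $B$. Suppose that $\|\mathbb E[\varphi(j)z_j\mid\mathcal G]\|=o_P(1)$. Let $u_j$ be $\varphi(j)$ minus its average over $F$. For admissible $g_n$ with limit $g$, under $\mathbb P_0$,*
$$\frac1{\sqrt k}\sum_{j\in F}u_jg_n(U_j)=c_n+\Delta_n+o_P(1),$$
*where $c_n$ is $\mathcal G$-measurable and $\limsup\mathbb E\Delta_n^2\le4B^2\nu(g^2)$.*

*Proof.* Replacing $u_j$ by $\varphi^\circ(j)=\varphi(j)-\mathbb E[\varphi(j)\mid\mathcal G]$ changes the sum by $O_P(\sqrt{k/n})$. Given $(\mathcal G,z)$, the terms are then independent. Their fluctuation $\Delta_n$ satisfies the stated bound, by the density estimate in Lemma 5. It remains to study their conditional mean as a function of $z$.

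Expand $\psi(z_j)=\mathbb E[\varphi^\circ(j)\mid z_j,\mathcal G]$ into spherical harmonics $\sum_m\psi_m$ on each sphere. Write
$$\|z\|=\sqrt d\,e^\lambda,\qquad\|z_j\|=\sqrt d\,e^{\lambda'},\qquad\hat z=z/\|z\|.$$
We may restrict to typical radii, for which $|\lambda|+|\lambda'|=o(t^{-2})$. Let $\tau$ be the cosine of the angle between $z$ and $z_j$. By the Funk–Hecke formula, the conditional mean is
$$\frac{|F|}n\sqrt k\sum_{m\ge0}\mathbb E_{\lambda'}\big[\beta_m(\lambda+\lambda')\,\psi_m(\sqrt d\,e^{\lambda'}\hat z)\big],\qquad\beta_m=\frac nk\,\mathbb E\big[g_n(U_j)P_m(\tau)\mid\lambda+\lambda'\big].$$
Here $P_m$ is the Gegenbauer polynomial normalized by $P_m(1)=1$.

Given $\lambda+\lambda'=x$, the similarity has a density proportional to
$$w\mapsto e^{-x}\big(1-w^2e^{-2x}/d\big)_+^{(d-3)/2},$$
with a normalizing constant tending to $(2\pi)^{-1/2}$. Since $t^4/d\to0$, the rescaled density of $U_j$ has the same limit as in Lemma 5, with exponential domination. Each derivative in $x$ costs a factor $O(t^2)$. We distinguish three cases.

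*Degrees $m\ge2$.* Laplace's formula reads $P_m(\tau)=\mathbb E(\tau+i\sqrt{1-\tau^2}\,\omega)^m$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. It gives $|P_m(\tau)|\le\tau^2+1/(d-1)$. Thus $\beta_m=O(t^2/d)$ uniformly in $m\ge2$. By orthogonality, these terms together have $L^2$ norm $O(\sqrt k\,t^2/d)=o(1)$.

*Degree $1$.* We have $\beta_1=(t/\sqrt d)(\nu(g)+o(1))$ uniformly, and $\sqrt k\,t/\sqrt d=O(1)$. The function $\mathbb E_{\lambda'}\psi_1(\sqrt d\,e^{\lambda'}\hat z)$ has $L^2$ norm
$$\sqrt d\,\Big\|\mathbb E\Big[\psi(z_j)\frac{z_j}{\|z_j\|}\,\Big|\,\mathcal G\Big]\Big\|=\big\|\mathbb E[\varphi(j)z_j\mid\mathcal G]\big\|+o(1)=o_P(1).$$

*Degree $0$.* Let $c_n$ be the value of this term at $\lambda=0$. Since $\psi_0$ has mean zero, the difference from $c_n$ involves only
$$\beta_0(\lambda+\lambda')-\beta_0(\lambda')-\beta_0(\lambda)+\beta_0(0)=O(t^4|\lambda\lambda'|).$$
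It is therefore $O_P(\sqrt k\,t^4/d)=O_P(t^3/\sqrt d)=o_P(1)$. ∎

We now prove two statements by induction on $l$, for every set $S$ used at level $l$. Let $\mathcal G_S$ be generated by the vertices of $S$, and let $i$ lie outside $S$.

1. Given $\mathcal G_S$, the law of $(v_i,\varphi_{l,S}(i))$ converges in probability to that of $(V,\varphi_l)$.
2. $\|\mathbb E[\varphi_{l,S}(i)z_i\mid\mathcal G_S]\|=o_P(1)$.

Both are clear for $l=0$. Assume them at level $l$, and let $u$ be the vector in step 3 of the algorithm, extended by zero. By symmetry, $\mathbb E\varphi_l=0$. The conditional law of large numbers, applied in each fold, gives in probability
$$\|u\|^2/n\to\rho_l\,\mathbb E\varphi_l^2,\qquad u^{\sf T}v/n\to\rho_l\,\mathbb EV\varphi_l.$$

Given $\mathcal G_{S'}$, a vertex outside $S'$ has the law of a probe with $\theta=v_i$, and $h_i$ corresponds to $h(u)$. Apply Lemma 8 in each fold with $g_n=1_{x>0}-f_n$. Under $\mathbb P_0$, it gives $h(u)=c_n+T(u)$ up to $o_P(1)$ and a term of $L^2$ norm $O(\kappa)$, with $c_n$ being $\mathcal G_{S'}$-measurable. As in Appendix B, $h=T(\hat v)$ up to a term of the same size.

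Apply Lemma 7 to linear combinations of $u$ and $\hat v$, and let $\kappa\to0$ slowly. Given $X$, the pair $(h(u)-c_n,h)$ is then asymptotically centered Gaussian under $\mathbb P_0$. Its variances are $\rho_l\mathbb E\varphi_l^2$ and $1$, and its covariance is $\rho_l\mathbb EV\varphi_l$. It is asymptotically independent of any bounded $1$-Lipschitz function of $z$.

Lemma 6 also holds conditionally on $X$, in $L^1$, because its test functions may depend on $X$. Hence, under $\mathbb P_\theta$, the conditional law of $h(u)-c_n$ converges in probability to
$$\mathcal N\big(\theta\sqrt\Gamma\,\rho_l\,\mathbb EV\varphi_l,\ \rho_l\,\mathbb E\varphi_l^2\big),$$
with the same asymptotic independence.

Averaged over $\theta=V$, this law is symmetric and has a positive density. The vertices of the first fold of $S$ are independent given $\mathcal G_{S'}$, so $\bar h-c_n=o_P(1)$. By (3), the conditional law of $(v_i,y_i,\ell_i,H_{l+1,S}(i))$ therefore converges to that of $(V,Y,\ell,H_{s_{l+1}})$. This proves statement 1.

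For statement 2, let $e$ be the unit vector along $\mathbb E[\varphi_{l+1,S}(i)z_i\mid\mathcal G_S]$. Use the asymptotic independence with $G$ equal to $e^{\sf T}z$ clipped symmetrically. This function has mean zero, and the clipping error is arbitrarily small in $L^1$. The induction is complete.

The error of Algorithm 1 thus converges to $\mathcal E(s_L)$. As $K,B\to\infty$, recursion (3) tends to $s_{l+1}=\Gamma Q(s_l)$. Letting then $L\to\infty$ gives $s_L\to s_*$. Together with Appendix B, this proves Theorem 1. ∎

## Appendix D. Proof of Proposition 4

Here $\|\mu\|^2\sim\beta\sqrt p/t\gg\log n$. With overwhelming probability, $t\varepsilon v_iv_j=\beta y_iy_j+o(1)$ uniformly in $i,j$. Lemma 5(a) still holds.

Regard vertex $i$ as a probe, and condition on $y_i$ and on typical values of the other points. The argument of Lemma 5(d) applies to any fixed number $r$ of indices. On $(0,\infty)^r$, the density of $(U_{j_1},\dots,U_{j_r})$ is asymptotic to
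$$\prod_{s\le r}\frac{k_0}n\,e^{\beta y_iy_{j_s}-x_s},$$
uniformly in the indices and with exponential domination. This has two consequences.

First, adding vertices one at a time shows that every fixed labelled subgraph has asymptotically the same probability as in the block model. By Bonferroni's inequalities, the neighbourhood of any fixed depth converges to the same labelled Poisson tree.

Second, by Bonferroni's inequalities and Scheffé's lemma, the weighted row of $i$ is within $o(1)$ in total variation of a Poisson process with the above intensity. Its total intensity tends to $k_0\cosh\beta$ for both values of $y_i$.

Let $\pi(y)=\mathbb P(y\mid W)$, and let $y^{(i)}$ be $y$ with its $i$-th sign reversed. Restricting first to bounded degree, the second consequence gives
$$\sum_y\Big|\pi(y^{(i)})-\exp\Big(-2\beta y_i\sum_jA_{ij}y_j\Big)\pi(y)\Big|=o_P(1).\tag{14}$$

Neighbourhood sizes are tight and the vertices are exchangeable. Hence (14) holds simultaneously at all vertices within a fixed distance $L$ of the point to be classified. By the triangle inequality, it extends to reversing any subset of these signs. Given $W$ and all the classes at distance at least $L$, the remaining classes therefore follow the Ising law with coupling $\beta$ on the tree, up to $o_P(1)$ in total variation. The revealed labels are independent observations of these classes.

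It follows that $\liminf\mathcal R_n(W)$ is at least the optimal error on the tree when all classes at depth $L$ are also revealed. Conversely, $\limsup\mathcal R_n(A)$ is at most the optimal error on the depth-$L$ tree without this additional information.

Yu and Polyanskiy (2024) proved that, for the binary symmetric broadcast process on a Poisson tree with any label fraction $\eta>0$, these two errors have the same limit as $L\to\infty$. This limit is also the optimal error of the partially labelled block model. ∎
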